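# Exponential Waiting Times in Dynamic Weighting Monte Carlo

Claude

*Autonomous unpublished manuscript*

Dynamic weighting was designed to remove the long waiting times of the Metropolis algorithm. We show that it can also create them. Consider any rule that sees only a weight and the Metropolis ratio, is continuous in the weight, has a positive acceptance probability nondecreasing in the ratio, and is geometrically stable on some finite problem. Unless its averaged acceptance function is constant or satisfies the Hastings balance condition, there are problems with $O(N)$ states that it needs time at least $e^{cN}$ to cross. The Metropolis chain and the proposal chain both cross them in time $O(N^2)$. For the Q-type and R-type moves with a constant positive threshold, this happens on a uniform target and on Gaussian temperature ladders with any fixed geometric spacing. When either move is mixed with Metropolis moves in a fixed proportion, the sampler can report a false magnetization for exponentially many iterations on an arbitrarily nearly uniform spin system.

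KEY WORDS: Hitting time; Importance sampling; Metropolis algorithm; Parrondo's paradox; Reversible jump; Simulated tempering.

## 1. INTRODUCTION

A Markov chain Monte Carlo estimate is useful only after the chain has visited the regions that carry the target's mass. The algorithm of Metropolis et al. (1953) and Hastings (1970) may take very long to do this, because it rejects most unfavorable proposals. Wong and Liang (1997) proposed accepting more of them and compensating with an importance weight that evolves with the chain.

Liu, Liang, and Wong (2001), hereafter LLW, developed the theory of this method. They proved that the Q-type chain has a unique equilibrium when the state space is finite and the proposal is nonreversible. They also studied the heavy tail of the weights. In their account, the method exchanges a "waiting time infinity" for an "importance weight infinity," which can be treated afterward by stratified truncation. Liang (2002) added population control of the weights. We know of no earlier lower bound on the waiting time itself.

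A weighted move with a large weight accepts almost everything, and with weight 1 it accepts as a Hastings rule does. One might therefore expect the weighted chain to be fast whenever the proposal chain and the Metropolis chain are both fast. We show that the theory cannot be extended to give even this guarantee. The results for the Q-type and R-type moves assume a constant positive threshold.

- Both moves take exponential time to cross a uniform target under a suitable doubly stochastic proposal. All Metropolis ratios can be arbitrarily close to 1 (Theorem 1).
- The defect is shared by every continuous, monotone, stable scheme driven by the weight and the ratio alone. The only possible exceptions are schemes whose averaged acceptance function is constant or obeys the Hastings condition (Theorem 2).
- LLW apply weighted moves between temperatures and between models of different dimensions. For Gaussian targets, both uses take time exponential in the number of levels, even with exact normalizing constants and exact sampling within levels (Theorem 3).
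- LLW recommend mixing weighted moves with Metropolis moves. For every fixed nontrivial mixing proportion, the mixture gives a wrong magnetization for exponentially long on some nearly uniform spin system (Theorem 4).

In each case the relevant states are not visited, so no truncation or other adjustment of the weights can help.

The closest earlier work concerns ratchets. Alternating between free diffusion and diffusion in an asymmetric periodic potential produces a current (Ajdari and Prost 1992). The discrete version is Parrondo's paradox (Harmer and Abbott 1999; Ethier and Lee 2018), and our periodic targets come from this idea. There the switching is external, whereas here the weight feeds back on the motion. Medina-Aguayo, Lee, and Roberts (2016) constructed transient noisy Metropolis chains, using either a biased proposal or state-dependent noise with a pattern modulo 3. Their acceptance step has no memory. The lower bounds for tempering of Woodard, Schmidler, and Huber (2009) come from multimodality, which our Gaussian example does not have.

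Section 2 defines the moves and the notion of a trap. Section 3 turns an equilibrium drift into an exponential bound. Section 4 treats reversible proposals, nonreversible proposals, and general schemes. Sections 5 and 6 give the applications to tempering and spin systems, and Section 7 discusses the scope of the results.

## 2. WEIGHTED MOVES AND TRAPS

### 2.1 Definitions

A *problem* consists of a finite set $\mathcal X$, a positive target $\pi$, and an irreducible proposal $T$ such that $T(x,y)>0$ if and only if $T(y,x)>0$. Only Section 5 uses continuous spaces. From state $x$ with weight $w$, draw $y\sim T(x,\cdot)$ and compute
$$r=r(x,y)=\frac{\pi(y)T(y,x)}{\pi(x)T(x,y)}.$$

*M-Type Move.* Accept with probability $\min(1,r)$ and keep the weight.

*Q-Type Move.* Accept with probability $\min(1,wr)$. The new weight is $\max(1,wr)$ after acceptance and $aw$ after rejection, where $a>1$ is a constant.

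*R-Type Move.* Accept with probability $wr/(1+wr)$. The new weight is $1+wr$ after acceptance and $w(1+wr)$ after rejection.

The last two are moves (2) and (3) of LLW with threshold $\theta=1$. Any constant $\theta>0$ reduces to this case by scaling. We start them with $W_0=1$, so that $W_t\ge1$ for all $t$.

*Definition 1.* Consider problems indexed by $N\ge6$, in which each state has a *level* $K\in\{0,\dots,N\}$ and each level has target mass of order $1/N$. Start at level 0, and let $\tau_k$ be the first time that $K_t\ge k$. The family is a *trap* for a sampler if there are $C,\gamma>0$ such that, for all $N$, all $1\le k\le N-1$, and all $n\ge1$:

(i) $E\tau_k\le Ck^2$ for both the Metropolis chain and the proposal chain;

(ii) $P(\tau_k\le n)\le Cne^{-\gamma k}$ for the sampler.

In a trap, the sampler reaches only $O(\log n)$ levels in $n$ iterations. With probability tending to 1, it misses the upper half of the levels throughout its first $e^{\gamma N/4}$ iterations.

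### 2.2 Notation and Conventions

Constants $c,C>0$ may change from line to line. They do not depend on $N$ or on time. A kernel is *Feller* if it preserves bounded continuous functions.

For an acceptance function $f$ of the ratio, put
$$h_f(R)=\frac{Rf(1/R)-f(R)}{R-1},\qquad R>1. \tag{1}$$
If $\pi(x)T(x,y)=R\,\pi(y)T(y,x)$, this is the fraction of the net proposed flow from $x$ to $y$ that survives the acceptance step. The Hastings condition $f(r)=rf(1/r)$ says that $h_f\equiv0$. Certain acceptance gives $h_f\equiv1$.

Write $A(w,r)$ for the acceptance probability at weight $w$, and $h(w,R)$ for (1) with $f=A(w,\cdot)$. Direct calculation gives, for $w\ge1$,
$$h(w,R)=\begin{cases}\min\{1,(w-1)/(R-1)\}&\text{(Q-type)},\\[2pt] w(w-1)/\{1+w^2+w(R+R^{-1})\}&\text{(R-type)}.\end{cases} \tag{2}$$
Both functions vanish at $w=1$. For $w>1$ they are positive, nonincreasing in $R$, and tend to 0 as $R\to\infty$. Opposing flows that cancel under $T$ therefore need not cancel after a weighted move.

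## 3. FROM STABLE WEIGHTS TO EXPONENTIAL BOUNDS

We first bound fractional moments of the new weight $W'$.

**Lemma 1.** Let $w\ge1$ and $0<s\le1/2$. For a Q-type or R-type move with ratio $r$,
$$E[W'^s;\text{accept}]\le (wr)^s,\qquad E[W'^s;\text{reject}]\le C_0w^s(1+wr)^{-1/2}\le C_0r^{-1/2},$$
where $C_0=2a$ for the Q-type move and $C_0=1$ for the R-type move.

*Proof.* Put $z=wr$. For the R-type move the two expectations are $z(1+z)^{s-1}$ and $w^s(1+z)^{s-1}$. For the Q-type move they are $z^s$ and 0 if $z\ge1$, and $z$ and $(1-z)(aw)^s$ if $z<1$. The bounds follow in each case. ∎

The next lemma uses exponential drift analysis (Hajek 1982) with state-dependent block lengths (Meyn and Tweedie 1994). Let $Y_t$ be a Feller chain with kernel $P$ on a Polish space. Let $Z_t$ be a real process such that the conditional law of $(Y_{t+1},Z_{t+1}-Z_t)$ given the past depends only on $Y_t$. Assume that $|Z_{t+1}-Z_t|\le z_0$ and that the mean increment $D(y)$ is continuous. We call $(Y,Z)$ the *free chain*.

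Suppose that a finite function $V\ge1$ has compact sublevel sets and that, for some $j\ge1$ and $\lambda<1$,
$$PV\le CV,\qquad P^jV\le\lambda V+b. \tag{3}$$
Every invariant law $\mu$ then satisfies $\mu V\le b/(1-\lambda)$. Indeed, $\mu(V\wedge v)\le\mu\big(\{\lambda^nV+b/(1-\lambda)\}\wedge v\big)$, and we may let $n$ and then $v$ tend to infinity.

**Lemma 2.** Assume (3), and assume that $\mu D<0$ for every invariant law $\mu$ of $P$. Then there are $\gamma,c_1,C>0$ such that
$$E_ye^{\gamma(Z_t-Z_0)}\le CV(y)e^{-2c_1t}. \tag{4}$$
Suppose that another chain $(Y,Z)$ has a kernel at most $e^{c_1}$ times the free kernel whenever $Z$ lies in a set $I$. Then that chain satisfies, for all $s,t\ge0$ and all real $v$,
$$P(Z_s,\dots,Z_{s+t-1}\in I,\ Z_{s+t}-Z_s\ge v)\le Ce^{-\gamma v-c_1t}\,EV(Y_s). \tag{5}$$

*Proof.* Fix $\lambda<\lambda'<1$ and let $S=\{V\le b/(\lambda'-\lambda)\}$. Outside $S$ we have $P^jV\le\lambda'V$. By (3), $M=\sup_{y\in S,\,t\ge0}P^tV(y)$ is finite. Define $\Lambda$ by $\Lambda\log(1/\lambda')=z_0j+1$.

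There is an integer $L\ge j$ such that
$$E_y(Z_L-Z_0)\le-\Lambda\log M-2\quad\text{for all }y\in S.$$
Otherwise, choose a violating point $y_L\in S$ for each $L$. The laws $L^{-1}\sum_{t<L}P^t(y_L,\cdot)$ have $V$-mean at most $M$, so they are tight. Any limit point $\mu$ is invariant by the Feller property and has $\mu D\ge0$, a contradiction.

Choose $\gamma>0$ with $\kappa=\Lambda\gamma\le1/2$ and $\gamma z_0^2L^2\le1$. For $y\notin S$, Jensen's inequality gives
$$E_y\big[e^{\gamma(Z_j-Z_0)}V(Y_j)^\kappa\big]\le e^{\gamma z_0j}\{\lambda'V(y)\}^\kappa=e^{-\gamma}V(y)^\kappa.$$
For $y\in S$, the Cauchy–Schwarz inequality, Hoeffding's lemma, and Jensen's inequality give
$$E_y\big[e^{\gamma(Z_L-Z_0)}V(Y_L)^\kappa\big]\le e^{\gamma E_y(Z_L-Z_0)+\gamma^2z_0^2L^2}M^\kappa\le e^{-\gamma}\le e^{-\gamma}V(y)^\kappa.$$

Divide time into blocks, of length $L$ when the block starts in $S$ and of length $j$ otherwise. If $t_i$ ends the $i$th block, then $e^{\gamma(Z_{t_i}-Z_0)+\gamma i}V(Y_{t_i})^\kappa$ is a supermartingale. Stop it at the first $t_i\ge t$. At that time $t/L\le i\le t$ and $Z_{t_i}\ge Z_t-z_0L$. This proves (4) with $2c_1=\gamma/L$.

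Given the past at time $s$, the event in (5) has probability at most $e^{c_1t}$ times its free probability. Markov's inequality and (4) finish the proof. ∎

**Lemma 3.** Suppose that a free chain satisfies the assumptions of Lemma 2 with $Z=\phi(K)$, where $K$ is integer valued and $\inf_k\{\phi(k+1)-\phi(k)\}>0$. Suppose that the sampler on the $N$th problem changes level by at most 2 per step and agrees with the free chain at levels $2,\dots,N-2$. If $\sup_{N,t}EV(Y_t)<\infty$, then (ii) of Definition 1 holds.

*Proof.* We may take $k\ge4$. On $\{\tau_k\le n\}$, let $s-1$ be the last time before $\tau_k$ at which $K\le1$. Then $K_s\le3$, and the level lies in $[2,N-2]$ at times $s,\dots,\tau_k-1$. Apply (5) with $v=\phi(k)-\phi(3)$, and sum over $s\le n$ and $t\ge1$. ∎

## 4. WAITING TIMES OF THE WEIGHTED CHAIN

### 4.1 Case 1: The Proposal is Reversible

In this case the Q-type move does remove the waiting time. The following bound quantifies Section 4.2 of LLW. Let $g$ be the invariant law of $T$, and put $u=\pi/g$.

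**Proposition 1.** If $T$ is reversible, the Q-type chain makes at most $n_0=\lceil\log(\max u/\min u)/\log a\rceil$ rejections in its entire run. If $T$ hits a set in expected time at most $H$ from every state, the Q-type chain hits it in expected time at most $(n_0+1)H$.

*Proof.* Here $r(x,y)=u(y)/u(x)$. Thus $W_t/u(X_t)$ never decreases, and each rejection multiplies it by $a$. It starts at or above $1/\max u$, and rejection is impossible once it reaches $1/\min u$. The run consists of at most $n_0+1$ stretches of the proposal chain. Each contributes at most $H$ to the expected hitting time. ∎

### 4.2 Case 2: The Proposal is Nonreversible

Let $\pi$ be uniform on $\{0,\dots,N\}$, with each state its own level. Given $R_1,R_2>1$, put $b_1=2J/(R_1-1)$, $b_2=J/(R_2-1)$, and $b_i=0$ for $i>2$. Here $J>0$ is small enough that $2b_1+2b_2+3J<1$.

Let $n(x,y)$ count the oriented triangles $i\to i+1\to i+2\to i$, $0\le i\le N-2$, that contain the arc $x\to y$. The *skewed walk* is
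$$T(x,y)=b_{|x-y|}+Jn(x,y),\qquad x\ne y,$$
with the remaining mass on the diagonal. It is doubly stochastic, because each triangle enters and leaves each of its vertices once. For $2\le x\le N-2$ its nonzero steps are as follows.

| Step | $+1$ | $-1$ | $+2$ | $-2$ |
|---|---|---|---|---|
| Probability | $R_1b_1$ | $b_1$ | $b_2$ | $R_2b_2$ |
| Ratio | $1/R_1$ | $R_1$ | $R_2$ | $1/R_2$ |

If proposals are accepted with probability $f(r)$, the mean displacement from these states is
$$2J\{h_f(R_1)-h_f(R_2)\}. \tag{6}$$

The Metropolis chain has off-diagonal probabilities $b_{|x-y|}$. For both this chain and $T$, the mean step is 0 on $[2,N-2]$ and positive at 0 and 1. Hence $K_t^2-b_1t$ is a submartingale up to $\tau_k$, and $E\tau_k\le(k+1)^2/b_1$. So every skewed walk satisfies (i).

**Theorem 1.** For any $R_1>R_2>1$, the skewed walk is a trap for the R-type move and for the Q-type move with any $a>1$.

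*Proof.* Take $Y=W$, $Z=K$, and $V(w)=w^{1/2}$. The free chain uses the tabulated steps on all of $\mathbb Z$. At state $x$, Lemma 1 gives
$$EV(W')\le\lambda_xV(w)+C,\qquad\lambda_x=\sum_y\{T(x,y)T(y,x)\}^{1/2}.$$
The vectors $T(x,\cdot)$ and $T(\cdot,x)$ are distinct probability vectors, so $\lambda_x<1$. At most five values of $\lambda_x$ occur, and they do not depend on $N$. This gives (3) and a uniform bound on $EV(W_t)$.

By (2) and (6), the mean increment is $D(w)=2J\{h(w,R_1)-h(w,R_2)\}\le0$. For the R-type move, $D(w)<0$ when $w>1$, and every updated weight exceeds 1.

For the Q-type move, $D(R_2)<0$. From any weight, enough accepted steps of $+1$ bring the weight to 1, and a step of $+2$ then brings it to $R_2$. So every invariant law has an atom at $R_2$.

In both cases $\mu D<0$ for every invariant $\mu$, and Lemma 3 applies. ∎

*Remark 1.* All ratios lie in $[1/R_1,R_1]$, and $R_1$ can be arbitrarily close to 1. Moreover $g=\pi$, so $u\equiv1$. Thus an arbitrarily small fixed departure from reversibility destroys Proposition 1.

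### 4.3 Case 3: An Arbitrary Stable Scheme

A *scheme* keeps a weight in a Polish space $\mathcal W$. For each weight $w$ and ratio $r$, it specifies a joint law for the decision and the new weight $W'$. We assume that this law is weakly continuous in $w$, and that the acceptance probability $A(w,r)$ is positive and nondecreasing in $r$. No invariance principle is required, and the weight may be any kind of memory.

*Definition 2.* Let $B$ be the kernel of the scheme on a problem $(\mathcal X_0,\pi_0,T_0)$. The scheme is *stable* on this problem if $B$ has a unique invariant law $\nu$ and there is a finite function $V\ge1$ on $\mathcal X_0\times\mathcal W$, with compact sublevel sets, such that

(a) $BV\le\lambda V+b$ for some $\lambda<1$ and $b<\infty$;

(b) $E[V(x,W')\mid w,r]\le C_rV(x,w)$ for every $r>0$, with $C_r<\infty$.

Its *averaged acceptance function* is $f(r)=\int A(w,r)\,d\nu$.

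**Theorem 2.** Suppose that a scheme is stable on some problem, with averaged acceptance function $f$. Then at least one of the following holds:

1. $f(r)=rf(1/r)$ for all $r>0$.
2. $f$ is constant.
3. The scheme has a trap on $\mathcal X_0\times\{0,\dots,N\}$, for any fixed initial point of $\mathcal X_0\times\mathcal W$. In this trap $\max\pi/\min\pi$ is bounded, and the positive proposal probabilities are bounded below, uniformly in $N$.

*Proof.* Assume that the first two alternatives fail, and put $F(R)=f(R)/f(1/R)$.

*Step 1: Either $h_f$ is nonconstant, or $F(R^2)\ne F(R)^2$ for some $R>1$.* Suppose not. Because $f$ is nondecreasing and nonconstant, $F(R)>1$ for some $R>1$. Along $R_n=R^{2^n}$ we then have $F(R_n)\to\infty$. Since $f\le1$, this forces $f(1/R_n)\to0$, and (1) gives $h_f(R_n)\to0$. The constant value of $h_f$ is therefore 0, which is the first alternative.

*Step 2: A problem on the line.* We construct $(\pi_1,T_1)$ on $\{0,\dots,N\}$ satisfying (i), together with a function $\phi$ on $\mathbb Z$ with positive 3-periodic increments. The free version of the problem will satisfy
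$$\sum_{k'}T_1(k,k')f(r(k,k'))\{\phi(k')-\phi(k)\}<0\quad\text{for every }k. \tag{7}$$

If $h_f$ is nonconstant, take a skewed walk with $h_f(R_1)<h_f(R_2)$, and let $\phi(k)=k$. Then (7) follows from (6).

Otherwise choose $R$ with $F(R^2)\ne F(R)^2$. Let $T_1$ be simple random walk, holding with probability $1/2$ at the ends, and let $\pi_1(k)\propto R^{\pm(k\bmod3)}$. Put $p_k=f(r(k,k+1))/2$ and $q_k=f(r(k,k-1))/2$. Then
$$\frac{p_0p_1p_2}{q_0q_1q_2}=\left\{\frac{F(R)^2}{F(R^2)}\right\}^{\pm1}.$$
Choose the sign so that this quantity equals $\kappa^3$ with $\kappa<1$. The recursion $p_kv_k=\kappa q_kv_{k-1}$ then has a positive 3-periodic solution. With $\phi(k+1)-\phi(k)=v_k$, the left side of (7) is $-(1-\kappa)q_kv_{k-1}<0$.

In this second construction, both comparison chains are birth–death chains. If such a chain has kernel $G$ and invariant law $g$, its mean passage time from $k$ to $k+1$ is $g([0,k])/\{g(k)G(k,k+1)\}$. This is $O(k+1)$ for both chains, which gives (i).

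*Step 3: The product problem.* Let
$$\pi=\pi_0\otimes\pi_1,\qquad T=(1-\epsilon)\,T_0\otimes\mathrm{Id}+\epsilon\,\mathrm{Id}\otimes T_1.$$
A move in either coordinate has the same ratio as in the corresponding factor. Under either comparison chain, the level follows the chain of Step 2 slowed by a factor $\epsilon$. So (i) holds for each fixed $\epsilon>0$.

For the free chain take $Y=(x,w,K\bmod3)$ and $Z=\phi(K)$. Only finitely many ratios occur on the line, including its boundary, and they do not depend on $N$. By Definition 2, the free kernel and the finite kernels all satisfy
$$P_\epsilon V\le\{(1-\epsilon)\lambda+\epsilon C\}V+b\le\lambda'V+b$$
for a fixed $\lambda'<1$ and all small $\epsilon$. The mean increment of $Z$ is $\epsilon D_0(y)$, where $D_0$ is the left side of (7) with $A(w,\cdot)$ in place of $f$. This function is bounded and continuous.

For small $\epsilon$, every invariant law of the free chain has $\mu D_0<0$. Otherwise take invariant laws $\mu_\epsilon$ with $\mu_\epsilon D_0\ge0$ along a sequence $\epsilon\to0$. They are tight, because $\mu_\epsilon V\le b/(1-\lambda')$.

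The kernel $P_\epsilon$ is within $2\epsilon$ in total variation of the Feller kernel that applies $B$ and freezes the level. Any limit point $\mu$ is therefore invariant for that kernel. Uniqueness of $\nu$ gives $\mu=\nu\otimes\mu'$ for a law $\mu'$ on the residues modulo 3. By (7), $\mu D_0<0$, a contradiction.

Fix such an $\epsilon$ and apply Lemma 3. ∎

*Remark 2.* The first alternative implies $f(r)\le\min(1,r)$. So if a stable scheme has nonconstant $f$, and $f$ exceeds the Metropolis acceptance probability at even one ratio, it has a trap. Neither exception can be dropped, since the Metropolis rule and certain acceptance have no traps. Taking $\mathcal W$ to be a point covers memoryless rules, such as $\min(1,r^s)$ with $0<s<1$.

*Remark 3.* The Q-type move is stable on every aperiodic nonreversible problem. Uniqueness of the invariant law is Theorem 2 of LLW. For the drift, let $T_*$ be the time reversal of $T$. The matrix $T(x,y)r(x,y)^{1/2}$ is diagonally similar to $\{T(x,y)T_*(x,y)\}^{1/2}$. The latter is irreducible, with all row sums at most 1 and at least one below 1. The former thus has a right eigenvector $e\ge1$ with eigenvalue below 1. Lemma 1 shows that $V=e(x)w^{1/2}$ satisfies Definition 2.

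## 5. TEMPERING AND SEQUENTIAL BUILDUP

The same effect occurs in the simplest versions of two uses that LLW recommend. Fix $\rho>1$, and give each of the levels $0,\dots,N$ mass $1/(N+1)$.

*Tempering.* Level $k$ carries the law $\mathcal N(0,\rho^{-k}\Sigma)$ on $\mathbb R^d$, with $\Sigma$ positive definite. A move between levels keeps $x$. After rescaling, level $N$ can be any fixed centered Gaussian target.

*Sequential buildup.* Level $k$ carries $\mathcal N(0,I_k)$ on $\mathbb R^k$. An upward move appends a coordinate drawn from $\mathcal N(0,\rho)$. A downward move deletes the last coordinate.

Each iteration first redraws $x$ exactly from the current level, keeping the weight. It then proposes $k\pm1$ with probability $1/2$ each and applies the weighted move. Proposals outside $\{0,\dots,N\}$ change nothing.

The comparison chains of Definition 1 replace only the weighted move. The Metropolis versions are simulated tempering (Marinari and Parisi 1992) and the reversible jump sampler (Green 1995).

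**Theorem 3.** For every fixed $d\ge1$ and $\rho>1$, both families are traps for the R-type move and for the Q-type move with any $a>1$.

*Proof.* Let $q$ and $p$ be the densities of $\mathcal N(0,I_d)$ and $\mathcal N(0,I_d/\rho)$, with $d=1$ for sequential buildup. By scaling, an upward proposal has ratio $p(x)/q(x)$ with $x\sim q$. A downward proposal has ratio $q(x)/p(x)$ with $x\sim p$. In particular, $(K_t,W_t)$ is a Markov chain.

Metropolis accepts either direction with probability $A_0=\int\min(p,q)$, so $E\tau_k=k(k+1)/A_0$. With certain acceptance, $E\tau_k=k(k+1)$. This proves (i).

Let $V(w)=w^{1/2}$. In either direction, Lemma 1 gives
$$EV(W')\le V(w)\Big\{\int\sqrt{pq}+C_0E(1+wr)^{-1/2}\Big\}.$$
The integral is below 1, and the second term is bounded and tends to 0 as $w\to\infty$. Hence $EV(W')\le\lambda V(w)+b$ with $\lambda<1$. At the end levels this holds with $(1+\lambda)/2$ in place of $\lambda$. So (3) holds and $EV(W_t)$ is uniformly bounded. The Feller property and the continuity of $D$ follow by dominated convergence.

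Put $\xi=\log(p/q)$. Applying (1) separately on $\{p>q\}$ and $\{p<q\}$ shows that the mean increment of the free level satisfies
$$-2D(w)=\int\{pA(w,q/p)-qA(w,p/q)\}=\int(p-q)\,h(w,e^{|\xi|}). \tag{8}$$

Under $q$, we have $\xi=\xi_0-(\rho-1)G$, where $\xi_0=(d/2)\log\rho$ and $G$ is gamma with shape $d/2$. The density of $\xi$ is therefore
$$g(s)\propto(\xi_0-s)^{d/2-1}e^{s/(\rho-1)},\qquad s<\xi_0.$$
The image of $(p-q)\,dx$ under $|\xi|$ has total mass 0 and density
$$\psi(s)=(1-e^{-s})\{e^sg(s)-g(-s)\},\qquad s>0.$$
This is negative for $s>\xi_0$. On $(0,\xi_0)$ it has the sign of
$$\frac{\rho+1}{\rho-1}\,s-\Big(\frac d2-1\Big)\log\frac{\xi_0+s}{\xi_0-s}.$$
For $d\le2$ this expression is positive. For $d>2$ it is strictly concave and vanishes at 0. Since $\int\psi=0$, there is in either case an $s_0\in(0,\xi_0]$ with $\psi\ge0$ before $s_0$ and $\psi\le0$ after it. Thus (8) becomes
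$$-2D(w)=\int_0^\infty\{h(w,e^s)-h(w,e^{s_0})\}\,\psi(s)\,ds.$$

By (2), the integrand is nonnegative. If $w>1$, it is positive for all large $s$. Hence $D(1)=0$ and $D(w)<0$ for $w>1$. The point mass at $w=1$ is not invariant, so $\mu D<0$ for every invariant $\mu$. Lemma 3 completes the proof. ∎

*Remark 4.* The exponential order in Theorems 1 and 3 is exact. Since $W_t\ge1$, the probability of moving up is bounded below at every level under $N$. It follows that $E\tau_k\le e^{Ck}$, and so $E\tau_k=e^{\Theta(k)}$.

## 6. MIXED MOVES AND FALSE MAGNETIZATION

For $\sigma\in\{-1,1\}^N$, let $K(\sigma)$ be the number of plus spins, and let $m(\sigma)=2K(\sigma)/N-1$ be the magnetization. Each iteration proposes flipping a uniformly chosen spin. As in Case E of LLW, the proposal is handled by a weighted move with probability $\alpha$ and by an M-type move with probability $\beta=1-\alpha$.

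**Theorem 4.** Fix $0<\alpha<1$ and $\epsilon>0$. Let the weighted move be R-type, or Q-type with any fixed $a>1$. There are a periodic function $U:\mathbb Z\to[0,\epsilon]$ and constants $\eta,c,C>0$ such that the following holds for the target $\pi(\sigma)\propto e^{-U(K(\sigma))}$. If $m(\sigma_0)\ge-\eta$, then
$$P\big\{m(\sigma_t)\ge\eta\text{ for all }CN\le t\le e^{cN}\big\}\ge1-Ce^{-cN}.$$
From the all-plus configuration, the same bound holds for $0\le t\le e^{cN}$.

On this event, every weighted average of $|m(\sigma_t)|$ over these times, with nonnegative weights, is at least $\eta$. This includes the stratified truncation estimate. The true value is $E_\pi|m|\le e^\epsilon N^{-1/2}$. An exact draw from $\pi$ meets the starting condition with probability tending to 1.

Neither ingredient alone is slow here. Comparing Dirichlet forms and variances with those of the spin-flip walk shows that Metropolis has spectral gap at least $2e^{-\epsilon}/N$. By Proposition 1, the pure Q-type chain is the spin-flip walk with at most $\lceil\epsilon/\log a\rceil$ pauses. Under the pure R-type move, $We^U$ grows by at least $e^{-\epsilon}$ per step, so the expected number of pauses in $n$ steps is $O(\log n)$.

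### 6.1 The Free Chain

For $0<\delta\le\epsilon/2$ and an integer $\ell$, put
$$U(k)=\delta\lfloor(k\bmod3\ell)/\ell\rfloor.$$
Each period has three plateaus of length $\ell$, joined by two rises of $\delta$ and one drop of $2\delta$. We take $\ell=1$ for the R-type move and a large $\ell\ge3$ for the Q-type move. Proposals that leave $U$ unchanged thus occur only in the Q-type case. They are always accepted and keep the weight.

The free chain proposes $K\pm1$ with probability $1/2$ each, and $Y=(K\bmod3\ell,W)$. Let $x_i=(i+1)\ell-1$ and $y_i=x_i+1$, for $i=0,1,2$, be the endpoints of the three edges on which $U$ changes. Let $S$ be the set of these sites modulo $3\ell$.

**Lemma 4.** There are $s,\zeta,b>0$ and $\lambda<1$, not depending on $\ell$, such that $V=(we^{\zeta U(k)})^s$ has conditional mean at most $\lambda V+b$ after any proposal that would change $U$. The free chain satisfies (3). Each of its invariant laws satisfies
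$$\mu(V1_S)\le C\mu(S), \tag{9}$$
with $C$ independent of $\ell$.

*Proof.* Choose $\alpha<\zeta<\alpha/(\alpha+\beta e^{-\delta})$. Consider an edge of height $d\in\{\delta,2\delta\}$. By Lemma 1, the conditional mean is at most a constant plus $V$ times
$$\alpha e^{-s(1-\zeta)d}+\beta(1-e^{-d}+e^{-d+s\zeta d})\quad\text{(uphill)},$$
$$\alpha e^{s(1-\zeta)d}+\beta e^{-s\zeta d}\quad\text{(downhill)}.$$
Both factors equal 1 at $s=0$. Their derivatives there are $d\{\zeta(\alpha+\beta e^{-d})-\alpha\}$ and $d(\alpha-\zeta)$, which are negative. A small $s$ gives the first assertion.

It follows that $PV\le V-(c'V-b)1_S$, with $c'=(1-\lambda)/2$. From any state, the chain reaches $S$ within $\ell$ steps, with $V$ unchanged, with probability at least $2^{-\ell}$. Summing the drift inequality over $\ell+1$ steps gives
$$P^{\ell+1}V\le(1-c'2^{-\ell})V+(\ell+1)b.$$
This proves (3). Thus $\mu V<\infty$, and integrating the drift inequality gives (9). ∎

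### 6.2 The Equilibrium Current

We regard $\log W$ as an energy reservoir, much like the demon of Creutz (1983), and put $\mathcal E=\log W+U$. Weighted moves never decrease $\mathcal E$. In equilibrium, M-type moves must remove what weighted moves add. For the Q-type move on two states, this balance gives an exact formula.

**Lemma 5.** Consider the mixture of Q-type and M-type moves on two states with energies 0 and $d>0$, in which the other state is always proposed. Suppose that $\log a$ is an integer multiple of $d$. Under any invariant law with $E\log W<\infty$, the ratio of the upper state's mass to the lower state's mass is
$$\Psi(d)=e^{-d}+\alpha(1-e^{-d})\frac{G_d}{G_d+\beta d},\qquad G_d=\log a+\frac d{e^d-1}.$$

*Proof.* The set $\{\log W\in d\mathbb Z\}$ is absorbing. It can be reached from everywhere, because alternating accepted Q-type ascents with M-type descents eventually makes $W=1$. Every invariant law is therefore concentrated on it.

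Rescale the law so that the lower state has mass 1 and the upper state has mass $\Psi$. Let $\omega$ be the rate of Q-type rejections. Descents are always accepted, so the balance of flows gives
$$\Psi=\alpha-\omega+\beta e^{-d}.$$

A Q-type move changes $\mathcal E$ only from the lower state with $W=1$. There it adds $\log a$ with probability $1-e^{-d}$, and it adds $d$ with probability $e^{-d}$. The total rate of gain is thus $\omega G_d$. M-type moves remove energy at net rate $\beta d(\Psi-e^{-d})$. Hence
$$\omega G_d=\beta d(\Psi-e^{-d}).$$
Eliminating $\omega$ gives the formula. ∎

Under an invariant law of the free chain, the net rightward flow $J$ is the same across all edges. The mean increment of $K$ is $3\ell J$.

**Lemma 6.** The parameters $\delta$ and $\ell$ can be chosen so that $J$ is nonzero and has the same sign under all invariant laws.

*Proof for the Q-type move.* The function $\Gamma(\delta)=\Psi(\delta)^2-\Psi(2\delta)$ is real analytic on a neighborhood of $[0,\infty)$. It is not identically zero, since $\Psi(d)\sim\alpha\log a/(\beta d)$ as $d\to\infty$. Its zeros therefore do not accumulate at 0. Fix $\delta=(\log a)/(2n)$, with the integer $n$ so large that $\delta\le\epsilon/2$ and $\Gamma(\delta)\ne0$. We show that $J$ has the sign of $\Gamma(\delta)$ for all large $\ell$.

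Take any sequence of invariant laws with $\ell\to\infty$, rescaled so that $\mu(S)=1$. Write $\mu(k,\cdot)$ for the measure of the weight at site $k$, and $\mu(k)$ for its mass. For $k\notin S$,
$$\mu(k,\cdot)=\tfrac12\mu(k-1,\cdot)+\tfrac12\mu(k+1,\cdot).$$
So $\mu(k,\cdot)$ is affine in $k$ along each plateau. Neighboring sites of a plateau thus differ by at most $1/(\ell-1)$ in total variation.

In the balance equation at $k\in\{x_i,y_i\}$, we may therefore replace the inflow from the plateau neighbor by $\tfrac12\mu(k,\cdot)$, with error $O(1/\ell)$. The resulting equations are the invariance equations of the lazy version of the chain in Lemma 5.

By (9), the restrictions of $\mu$ to $S$ are tight and have bounded $s$th weight moments. Pass to a convergent subsequence. The two-state kernel is Feller, so Lemma 5 applies to each nonzero limiting restriction. The limit satisfies
$$\mu(y_0)=\Psi(\delta)\mu(x_0),\quad\mu(y_1)=\Psi(\delta)\mu(x_1),\quad\mu(x_2)=\Psi(2\delta)\mu(y_2). \tag{10}$$

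On an edge within a plateau, $J=\{\mu(k)-\mu(k+1)\}/2$. Suppose that $\Gamma(\delta)>0$ but $J\le0$ along the sequence. Then the limit has $\mu(y_0)\le\mu(x_1)$, $\mu(y_1)\le\mu(x_2)$, and $\mu(y_2)\le\mu(x_0)$. With (10), this gives
$$\Psi(\delta)^2\mu(x_0)\le\mu(x_2)\le\Psi(2\delta)\mu(x_0).$$
Hence $\mu(x_0)=0$. The same relations then make all six masses vanish, contradicting $\mu(S)=1$. If $\Gamma(\delta)<0$ and $J\ge0$, the inequalities reverse and give the same contradiction.

*Proof for the R-type move.* Here $\ell=1$, and we let $\delta\to0$. All estimates are uniform over invariant laws. Let $\mu_0,\mu_1,\mu_2$ be the site masses, and let $\omega$ be the probability that an iteration is an R-type rejection. With $q_i=\alpha+\beta e^{-i\delta}$, the flows on the three edges give
$$2J=q_1\mu_0-\mu_1+O(\omega)=q_1\mu_1-\mu_2+O(\omega)=\mu_2-q_2\mu_0+O(\omega). \tag{11}$$
Adding the three equations shows that $J=O(\delta+\omega)$, and hence $\mu_i=1/3+O(\delta+\omega)$. The net rate at which M-type moves remove energy is therefore
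$$\frac\beta2\sum_{\text{edges}}d\,\{\mu(\text{upper})-e^{-d}\mu(\text{lower})\}=O(\delta^2+\delta\omega),$$
where $d$ is the height of the edge.

Every R-type move gives $W'\ge1+e^{-2\delta}W$, and M-type moves keep $W$. Thus $\liminf W_t\ge w_*=(1-e^{-2\delta})^{-1}$ almost surely, so $W\ge w_*$ in equilibrium. Each R-type rejection then adds
$$\log(1+Wr)\ge\log w_*\ge\log\{1/(2\delta)\}$$
to $\mathcal E$. By Lemma 4, $\mathcal E$ is integrable, so its mean increment is 0. Therefore
$$\omega\log\{1/(2\delta)\}=O(\delta^2+\delta\omega),$$
which gives $\omega=o(\delta^2)$.

Multiply the first equation in (11) by $q_1$ and add the other two. Since $q_2-q_1^2=\alpha\beta(1-e^{-\delta})^2$, we obtain
$$2(2+q_1)J=(q_1^2-q_2)\mu_0+O(\omega)=-\alpha\beta\delta^2/3+o(\delta^2).$$
So $J<0$ for all small $\delta$. ∎

### 6.3 Transfer to the Spin System

*Proof of Theorem 4.* Take $U$ from Lemma 6. Replacing $U(k)$ by $U(-k)$ if necessary, we may assume that $J>0$. Lemma 2 applies to the free chain with $Z=-K$ and supplies $\gamma$ and $c_1$. Choose $0<\eta<1/2$ with $1+2\eta\le e^{c_1}$.

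In the spin system, $K\pm1$ is proposed with probability $(1\mp m)/2$. The ratios are those of the free chain, because the spin-flip proposal is symmetric. Hence (5) holds in the window $|m|\le2\eta$. The first assertion of Lemma 4 is conditional on the proposal, so it also gives $EV(Y_t)\le C(1+t)$.

Sum (5) over starting times up to $n$ and over all durations. The probability that a fall of $K$ by at least $\eta N/2-1$, made by steps from inside the window, begins by time $n$ is at most
$$Cn^2e^{-\gamma\eta N/2}.$$
This is exponentially small for $n=\lceil e^{\gamma\eta N/8}\rceil$. Outside this event, a chain started with $m\ge-\eta$ does not first leave the window at its lower end. Also, once $m>2\eta$, it does not fall below $\eta$ before time $n$.

If the chain stays in the window from time 0 through time $t$, then $Z_t-Z_0\ge-2\eta N$. By (5), this has probability at most $Ce^{2\gamma\eta N-c_1t}$, which is exponentially small when $t$ is a large multiple of $N$. This proves the first assertion. The all-plus configuration already has $m>2\eta$, which proves the second. ∎

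*Remark 5.* For large $N$, the assertion about the all-plus start involves only values of $U$ above $N/2$. It therefore also holds for the energy $U(\max\{K,N-K\})$, which is symmetric under reversing all spins. The sampler then behaves as if there were two phases with an exponential tunneling time, although the target is within a factor $e^\epsilon$ of uniform.

## 7. DISCUSSION

LLW study a fixed problem as the run length tends to infinity, and our bounds are consistent with their stability theorem. What cannot be added to that theory is a general polynomial guarantee on exploration, even when both comparison chains have one. With a reversible proposal, the Q-type weight settles at a level where rejections stop. With a nonreversible proposal or interleaved Metropolis moves, it can be pulled down repeatedly, and the resulting rejections can favor one direction. In our examples, the mechanism that stabilizes the weight also steers the state.

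The results have limits. The rates $\gamma$ and $c$ are not explicit and may be small, so the theorems do not say at what problem size the effect becomes visible. Theorem 3 holds the temperature ratio fixed as the ladder grows. Theorem 4 concerns a constructed spin system and makes no claim about the nearest-neighbor Ising model.

Theorem 2 does not cover thresholds that depend on the state itself, or interacting populations such as those of Liang (2002). It covers the R-type move with a random multiplier only where that variant satisfies Definition 2. Whether population control can remove these traps at polynomial cost remains open.
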